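\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bo}{\mathbf{T}}
\newcommand{\nbo}{\widetilde{\mathbf{T}}}
\newcommand{\e}{\bm{1}}
\newcommand{\opt}{^\star}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\dist}{dist}

\title[Low-Rank Modified Value Iteration]{Low-Rank Modified Value Iteration:\\ Removing Several Slow Modes in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rank-one correction removes one slow mode from value iteration. We show that any number of slow modes can be removed in the control problem, at a cost polynomial in their number. Suppose that, under each policy, the $t$-step transition matrix is within distance $1/2$ of some matrix of rank~$r$. The approximating matrices are unknown and may depend on the policy. We compute the optimal value function and a near-optimal policy at the expected cost of $\widetilde O(r^7t)$ Bellman updates. The number of states, the horizon $1/(1-\gamma)$, and the accuracy enter only through logarithms. More generally, $r$ need only bound the number of disjoint sets in which the process can be held for $t$ steps. In communicating models, only sets that can be held at near-optimal cost count.
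\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The classical solvers for a $\gamma$-discounted Markov decision process (MDP) with Bellman operator~$\bo$ differ in the gain matrix $G_k$ that they use in the update
\begin{equation}\label{eq:gain}
v_{k+1}=v_k+G_k\big(\bo v_k-v_k\big).
\end{equation}
Value iteration (VI) takes $G_k=I$. Its updates are cheap, but their number grows with the horizon $H=1/(1-\gamma)$. Policy iteration (PI) takes $G_k=(I-\gamma P_k)^{-1}$, where $P_k$ is the transition matrix of the greedy policy. Kolarijani, Ok, Mohajerin Esfahani, and Sharif Kolarijani~\cite{r1vi} replace $P_k$ by a rank-one matrix. Their algorithm, R1-VI, is comparable to PI in experiments, at the per-iteration cost of VI. Its proven rate, however, is that of VI, and it generates the same greedy policies as VI. This raises the question of whether approximate low-rank structure can provably remove the horizon from the cost of optimal control.

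For one slow mode the answer is known. The mode is the constant vector, every policy shares it, and it can be subtracted exactly~\cite{macqueen,morton}. A recent nonasymptotic result of Zurek and Chen~\cite{zurek} shows, in the average-reward setting, that restarted Halpern iteration needs $\widetilde O(t)$ updates if every policy mixes in $t$ steps. With several slow modes the situation changes, since the modes and their decay rates depend on the policy. Deflated Dynamics VI~\cite{ddvi} removes several modes in policy evaluation, but only one in control. Operator Splitting VI~\cite{osvi} accepts any approximate model, but its guarantee needs a model error of order $1/H$. Adaptive aggregation~\cite{castanon} groups states by their residuals to speed up policy evaluation, without a horizon-free bound for control. Singular perturbation methods~\cite{delebecque,phillips} start from a known decomposition and are asymptotic in the coupling strength. General-purpose solvers cost, for example, $\widetilde O(N+nmH^2)$~\cite{jin} or $\widetilde O(n^2m+n^{2.5})$~\cite{brand} operations for $n$ states, $m$ actions, and $N$ nonzero transition probabilities; see~\cite{graur} for a recent comparison. On sparse models, these bounds are either polynomial in $H$ or far from linear in $N$.

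\smallskip\noindent\textbf{Contribution.}
We answer the question for every rank. In particular,
\begin{itemize}
\item[(1)] we give the \emph{Low-Rank VI} (\emph{LR-VI}) Algorithm~\ref{alg}, which solves any MDP with at most $r$ disjoint traps at time scale $t$ in expected time $\widetilde O(r^7tN)$, without being told where the traps are (Theorem~\ref{thm:main});
\item[(2)] we show that low-rank approximations of \emph{constant} accuracy, one for each policy, imply this hypothesis (Lemma~\ref{lem:rank});
\item[(3)] we obtain the same bound for the policy (Corollary~\ref{cor:main}), on a class that contains four-state MDPs for which VI and R1-VI need $\Omega(H)$ iterations.
\end{itemize}
For $r=1$ this recovers the linear dependence on the mixing time, up to logarithms. For $r\geq2$ we know of no earlier bound of this kind.

Several ingredients are borrowed. Halving the error of a one-sided estimate is the outer loop of~\cite{sidford}, and grouping states by computed vectors goes back to~\cite{castanon}. We use Vaidya's cutting-plane method~\cite{vaidya}. Our use of convex transformations follows Doob's upcrossing argument~\cite{doob}, and the rank argument in Lemma~\ref{lem:model} resembles the one behind conformal prediction~\cite{vovk}.

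\smallskip\noindent\textbf{Paper organization.}
Section~\ref{sec:mdp} states the structural assumption and relates it to low rank. Section~\ref{sec:alg} develops the algorithm and its guarantee. Section~\ref{sec:lim} discusses what remains open. The proofs are in Appendix~\ref{app}.

\smallskip\noindent\textbf{Notations.}
Inequalities, maxima, and absolute values of vectors are entrywise, and $\e$ is the vector of ones. The \emph{span} of a vector is its largest entry minus its smallest. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum. The notation $\widetilde O$ hides logarithmic factors. We count real arithmetic operations, comparisons, logarithms, and uniform random draws at unit cost. A \emph{sweep} is $O(N)$ operations, the cost of one Bellman update.

\section{Optimal control of MDPs with few traps}\label{sec:mdp}

Let $\cS$ be a set of $n\geq2$ states, each with finitely many actions. The transition kernel is $P$, and the costs are scaled so that $c(s,a)\in[0,1]$. The Bellman operator
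\[
[\bo v](s)=\min_a\Big\{c(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v(s')\Big\}
\]
is monotone and concave, and $\bo(v+\alpha\e)=\bo v+\gamma\alpha\e$. Its fixed point $v\opt$ is the optimal value function, and $q\opt$ denotes the optimal Q-function. A stationary deterministic policy $\pi$ has transition matrix $P^\pi$ and value $v^\pi$. Unless called stationary, a policy may depend on time. We write $(s_j,a_j)_{j\geq0}$ for its trajectory.

A vector $v$ is a \emph{subsolution} if $v\leq\bo v$. Subsolutions lie below $v\opt$, while $v\geq\bo v$ implies $v\geq v\opt$~\cite[Sec.~6.2]{puterman}. By concavity and monotonicity, convex combinations and maxima of subsolutions are subsolutions.

The \emph{diameter} $\mathrm{diam}\in[1,\infty]$ is the maximum, over pairs of distinct states, of the least expected time in which a policy can move from the first to the second. Throughout, we fix a number
\[
D\geq\min\{H,\mathrm{diam}\}.
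\]
The choice $D=H$ is always allowed.

\begin{Def}[Trap]\label{def:trap}
Let $t\geq1$ be an integer. A set $A\subseteq\cS$ is a \emph{$t$-trap} if some initial state and some policy satisfy
\[
\PP(s_0,\ldots,s_t\in A)\geq\tfrac12
\qquad\text{and}\qquad
\EE\sum_{j<t}\gamma^j\big(q\opt(s_j,a_j)-v\opt(s_j)\big)\leq6D .
\]
\end{Def}

\begin{As}[Few traps]\label{as}
There are no $r+1$ pairwise disjoint $t$-traps, where $1\leq r\leq n$.
\end{As}

The expected loss in Definition~\ref{def:trap} never exceeds $H$. For $D=H$, the assumption is therefore a property of the dynamics alone, and it follows from approximate low rank.

\begin{Lem}[Low rank]\label{lem:rank}
Suppose that, for every stationary deterministic policy $\pi$, some convex combination of $I,P^\pi,\ldots,(P^\pi)^t$ is within $1/2$ in $\norm{\cdot}_\infty$ of a matrix of rank at most $r$. Then there are no $r+1$ pairwise disjoint $32t$-traps.
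\end{Lem}

With $t=1$, the lemma covers kernels that are within $1/2$ of rank $r$. It also covers nearly decomposable MDPs, which may be sparse. To see this, take $r$ closed blocks, on each of which every stationary policy is within $1/4$ of equilibrium in the 1-norm after $t$ steps. Then change each row of the kernel by at most $1/(4t)$ in the 1-norm. The resulting couplings may depend on the action and may have arbitrarily different magnitudes.

When the diameter is small, Assumption~\ref{as} is much weaker than the hypothesis of Lemma~\ref{lem:rank}. Take $D=\mathrm{diam}$ and $t\approx D/g\leq H/2$. A set then counts only if it can be held at an average loss of $O(g)$ per step. In this regime $g$ plays the role of a gap between the best region and the $(r+1)$-th best, and near-ties among the best $r$ regions do no harm.

A rank-one correction does not suffice under Assumption~\ref{as}, as a variant of an example in~\cite{littman} shows. Let $\gamma\geq0.9$, and let state~$1$ choose, at no cost, between moving to state~$2$ and moving to state~$3$. State~$2$ has cost~$1$, stays put with probability $\gamma$, and otherwise moves to state~$4$. States $3$ and $4$ are absorbing, with costs $2/3$ and $0$. Since $v\opt(2)=H/(1+\gamma)$, choosing state~$3$ loses $\Omega(H)$. Starting from zero, VI gives $v_k(2)/v_k(3)=\frac32(1+\gamma^k)/(1+\gamma)$, so it chooses state~$3$ as long as $\gamma^k>1/3$. R1-VI does the same, because it only adds constants to these iterates.

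\section{Low-rank value iteration (LR-VI)}\label{sec:alg}

If $t>H/2$, plain VI reaches accuracy $\epsilon$ in $O(t\log(H/\epsilon))$ sweeps. We therefore assume $t\leq H/2$, so that $H\geq2$ and $\gamma^t\geq1/2$.

\smallskip\noindent\textbf{Phases.}
A phase starts with a subsolution $v\geq0$ and a number $b\leq H$ such that $v\opt-v\leq b\e$. Its task is to halve $b$. We work with the normalized operator
\begin{equation}\label{eq:norm}
\nbo y=\frac{\bo(v+by)-v}{b}.
\end{equation}
It is the Bellman operator for the same dynamics and the costs
\[
\tilde c(s,a)=\frac1b\Big(c(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)\Big)\geq0 .
\]
Its fixed point is $y\opt=(v\opt-v)/b\in[0,1]^n$. A \emph{probe} is a vector $y\in[-1,1]^n$ with $y\leq\nbo y$. For example, $0$ and $y\opt$ are probes.

Requiring a candidate $w$ to have residual $O(1/H)$ at every state would be too demanding. We instead compare its residual with that of a second vector $\phi$, through the test
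\begin{equation}\label{eq:test}
16\,\eta\,\big|\nbo w-w\big|\ \leq\ \nbo\phi-\phi .
\end{equation}

\begin{Lem}[Certificate]\label{lem:cert}
Let $w\geq0$, $\phi\geq-2\e$, and $\eta\in(0,1]$ satisfy~\eqref{eq:test}. Then $\phi/2$ and $(\phi+\eta w)/2$ are probes. If $\eta=1$, then $y=\max\{(16w+\phi)/17,\,0\}$ is a probe with $y\opt-y\leq\frac12\e$.
\end{Lem}

\smallskip\noindent\textbf{The low-rank modification.}
Candidates come from a modified Bellman equation. Take nonempty sets $Q_1,\ldots,Q_R\subseteq\cS$, which may overlap, and a \emph{hub} $h_i\in Q_i$ for each. Assign an index $i(s)$ to every state, and put $[\Pi w](s)=w(h_{i(s)})$. The matrix $\Pi$ is stochastic and has rank at most $R$. For $\theta\in(0,\frac12]$, consider
\begin{equation}\label{eq:model}
w=(1-\theta)\,\nbo w+\theta\,\Pi w .
\end{equation}
If there is only one policy $\pi$, then $v+bw$ is the update~\eqref{eq:gain} with gain $\big(I-\gamma P^\pi+\frac{\theta}{1-\theta}(I-\Pi)\big)^{-1}$, which tends to the PI gain as $\theta\to0$. In general, fixing the $R$ hub values turns~\eqref{eq:model} into a problem with horizon at most $1/\theta$. The hub values themselves solve an $R$-dimensional convex program.

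\begin{Lem}[Modified equation]\label{lem:model}
Equation~\eqref{eq:model} has a unique solution $w$, and $w\in[0,H]^n$. Moreover:
\begin{itemize}
\item[(i)] A vector $\wh w\geq0$ with $\norm{\wh w-w}_\infty\leq1/(128H)$ can be computed with $O(R\theta^{-1}\log^2(RH))$ sweeps and $O(R^5\log(RH))$ further operations.
\item[(ii)] Let the hubs be independent, with $h_i$ uniform on $Q_i$. For each $i$ and each $\beta>0$, with probability at least $1-2\beta$, both $\{s\in Q_i:w(s)\geq w(h_i)\}$ and $\{s\in Q_i:w(s)\leq w(h_i)\}$ have more than $\beta|Q_i|$ elements.
\end{itemize}
\end{Lem}

Part~(ii) says that a random hub has a typical value in its set, even though $w$ depends on the hub.

\smallskip\noindent\textbf{Finding the sets.}
We construct both $\phi$ and the sets $Q_i$ from a list of probes $Y=(y_1,\ldots,y_k)$ with $y_1=0$. Put
\[
\omega=\min\{2,\,4D/b\},\qquad \Lambda=2r\ln(1+2H),\qquad \lambda_\ell=2^\ell/H,
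\]
and let $J$ be the least nonnegative integer with $\lambda_J\geq\omega$. Thus $J\leq\lceil\log_2(2H)\rceil$.

Definition~\ref{def:trap} involves $v\opt$, so we use a computable substitute. Call $A\subseteq\cS$ \emph{sticky} if some initial state and some policy satisfy
\begin{equation}\label{eq:sticky}
\PP(s_j\notin A\text{ for some }j\leq t)+\frac1\omega\,\EE\sum_{j<t}\gamma^j\tilde c(s_j,a_j)\leq\frac12 .
\end{equation}
Supersets of sticky sets are sticky. Backward induction, with one extra bit recording whether $A$ has been left, decides stickiness in $O(t)$ sweeps.

\begin{Lem}[Sticky values]\label{lem:Z}
Every probe has span at most $\omega$, and every sticky set is a $t$-trap. Under Assumption~\ref{as}, for each probe $y$ one can compute in $O(rt\log n)$ sweeps a set $Z\subset[-1,1]$ with $1\leq|Z|\leq r$ and the following property: if an open interval $O$ misses $Z$, then $\{s:y(s)\in O\}$ is not sticky.
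\end{Lem}

Let $Z_i$ be this set for $y_i$. Define a convex function $f_i$ on $[-1,1]$ by
\begin{equation}\label{eq:f}
f_i''(x)=\frac{1}{\Lambda\,(\dist(x,Z_i)+1/H)},\qquad f_i'(-1)=0,\qquad f_i(0)=0 .
\end{equation}
Each point of $Z_i$ contributes at most $2\ln(1+2H)/\Lambda$ to the integral of $f_i''$, so $0\leq f_i'\leq1$. Applying $f_i$ entrywise, set
\begin{equation}\label{eq:phi}
\bar y=\frac1k\sum_{i=1}^kf_i(y_i),\qquad
\sigma=k\big(\nbo^t\bar y-\bar y\big),\qquad
\phi=\frac1t\sum_{j<t}\nbo^j\bar y-\e .
\end{equation}
The convexity of $f_i$ turns any movement of $y_i$ along a trajectory into slack in the Bellman inequality. As a result, $\sigma(s)$ can be small only if a single policy, started at $s$, keeps all the probes nearly constant for $t$ steps.

For a level $0\leq\ell<J$, call the connected components of $\{x:\dist(x,Z_i)<\lambda_\ell\}$ the \emph{blocks} of $y_i$. A \emph{box} is a set of the form $\{s:y_i(s)\in O_i\text{ for all }i\}$, where each $O_i$ is a block of $y_i$. A \emph{class} of level $\ell$ is a nonempty intersection of a box with
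\[
U_\ell=\big\{s:\sigma(s)<\lambda_\ell/(128\Lambda)\big\}.
\]
At level $J$ we put $U_J=\cS$ and let $\cS$ be the only class. The \emph{level of a state} $s$ is the least $\ell$ with $s\in U_\ell$.

\begin{Lem}[Classes]\label{lem:class}
Under Assumption~\ref{as}, the following hold.
\begin{itemize}
\item[(i)] $\phi\geq-2\e$ and $\nbo\phi-\phi\geq\sigma/(kt)+\e/H$.
\item[(ii)] Each $U_\ell$ is partitioned into at most $r$ classes, on each of which every $y_i$ varies by at most $2r\lambda_\ell$. A class of level $\ell<J$ has a sticky box and lies in a class of level $\ell+1$.
\item[(iii)] When probes are appended to $Y$, every new class lies in an old class of the same level. We call it a \emph{child} of that class.
\end{itemize}
\end{Lem}

There are thus at most $rJ+1$ classes in total. They serve as the sets $Q_i$ in~\eqref{eq:model}, and each state is assigned to the class that contains it at its own level. Let $\beta=1/(4rJ+4)$. Call an extension of $Y$ \emph{quiet} if every old class $Q$ has exactly one child, and this child has at least $(1-\beta)|Q|$ states.

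\begin{Lem}[Few changes]\label{lem:few}
Under Assumption~\ref{as}, in any sequence of successive extensions of $Y$, at most $M=rJ(2+\beta^{-1}\ln n)$ extensions are not quiet.
\end{Lem}

Algorithm~\ref{alg} combines these pieces. A round solves~\eqref{eq:model} and then tries to raise $\eta$ to $1$ by doubling. Each successful test supplies two probes whose difference is proportional to the candidate. If the hubs are typical and the classes barely change, the candidate is nearly constant on the classes, and the next test also succeeds. By Lemma~\ref{lem:few}, the classes cannot keep changing.

\begin{algorithm}[t]
\caption{Low-Rank Value Iteration (LR-VI)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE MDP $(P,c,\gamma)$; parameters $r$, $t\leq H/2$, and $D$; accuracy $\epsilon$
\ENSURE $v$ with $0\leq v\opt-v\leq\epsilon\e$
\STATE initialize: $v=0$, $b=H$, $p=\lceil\log_2(16H^2)\rceil$;
\WHILE{$b>\epsilon$}
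\STATE form $\nbo$ by~\eqref{eq:norm} and set $Y=(0)$;
\REPEAT
\STATE compute $\phi$ and the classes of $Y$; draw an independent uniform hub in each class;
\STATE $\theta=1/\big(2^{18}\,r\Lambda t\,(|Y|+2p)\big)$; compute $\wh w$ by Lemma~\ref{lem:model}; $\eta=2^{-p}$;
\WHILE{$\eta<1$ and $(\wh w,\phi,\eta)$ satisfies~\eqref{eq:test}}
\STATE append $\phi/2$ and $(\phi+\eta\wh w)/2$ to $Y$; recompute $\phi$; $\eta=2\eta$;
\ENDWHILE
\UNTIL{$\eta=1$ and $(\wh w,\phi,1)$ satisfies~\eqref{eq:test}}
\STATE $v=v+b\max\{(16\wh w+\phi)/17,\,0\}$; $b=b/2$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{Thm}[Convergence of LR-VI]\label{thm:main}
Let Assumption~\ref{as} hold with $t\leq H/2$, and let $\epsilon\in(0,\frac12]$. Algorithm~\ref{alg} terminates almost surely and returns a subsolution $v$ with $0\leq v\opt-v\leq\epsilon\e$. Its expected total cost is
\[
O\big(r^7\,t\,\log^{11}(nH)\,\log(H/\epsilon)\big)
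\]
sweeps, with an absolute implied constant.
\end{Thm}

\begin{Cor}[Planning under approximate low rank]\label{cor:main}
Under Assumption~\ref{as}, or under the hypothesis of Lemma~\ref{lem:rank}, a stationary policy $\pi$ with $v^\pi\leq v\opt+\epsilon\e$ can be computed in expected time $\widetilde O(r^7tN)$, for every $\gamma\in(0,1)$.
\end{Cor}

\begin{Rem}[Unknown parameters]
By Lemma~\ref{lem:cert}, the output is correct whenever the algorithm stops, even if Assumption~\ref{as} fails. One can therefore interleave plain VI with copies of the algorithm for all powers of two $r\leq2n$ and $t\leq H/2$. A copy is discarded if it finds more than $r$ disjoint sticky sets. This attains the bound for the best valid pair $(r,t)$, up to a factor $O(\log^2(nH))$.
\end{Rem}

\begin{Rem}[Average cost]
The hypothesis of Lemma~\ref{lem:rank} does not involve $\gamma$, and it allows several recurrent classes. Let $g^\pi$ and $h^\pi$ be the gain and bias of a stationary deterministic policy, and let $B\geq1$ bound every $\norm{h^\pi}_\infty$. The identity $v^\pi=Hg^\pi+(I-\gamma P^\pi)^{-1}(I-P^\pi)h^\pi$ gives $\norm{v^\pi/H-g^\pi}_\infty\leq2B/H$. With $H=8B/\epsilon$, Corollary~\ref{cor:main} thus yields an $\epsilon$-optimal policy for the multichain average-cost problem, with only polylogarithmic dependence on $B/\epsilon$.
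\end{Rem}

\section{Limitations and future research directions}\label{sec:lim}

Theorem~\ref{thm:main} is a complexity result, and we have not run the algorithm. The exponents and constants are large, and we do not claim that they are optimal. Whether $\widetilde O(rt)$ sweeps suffice is open. The analysis also assumes exact arithmetic.

Second, Assumption~\ref{as} restricts every policy whose $t$-step loss is at most $6D$. For large diameters this means every policy. Our argument does not show that several slow modes can be removed under an assumption on the optimal policy alone.

Third, the concavity of $\bo$ is used both to average subsolutions and to solve~\eqref{eq:model}. The proof therefore does not extend to stochastic games or robust MDPs.

Finally, we treat only planning. The test~\eqref{eq:test} uses exact residuals, and a sampled counterpart in the spirit of the rank-one Q-learning algorithm of~\cite{r1vi} would need a test that tolerates noise.

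\appendix
\section{Technical Proofs}\label{app}

Within a phase, define the \emph{slack} of a vector $y$ by
\[
\Delta_y(s,a)=\tilde c(s,a)+\gamma\sum_{s'}P(s'|s,a)y(s')-y(s).
\]
It is affine in $y$, and $[\nbo y-y](s)=\min_a\Delta_y(s,a)$. For any policy and any bounded stopping time $\tau$, telescoping gives
\begin{equation}\label{eq:tele}
\EE\sum_{j<\tau}\gamma^j\Delta_y(s_j,a_j)=\EE\Big[\sum_{j<\tau}\gamma^j\tilde c(s_j,a_j)+\gamma^\tau y(s_\tau)\Big]-y(s_0).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $A$ be a $32t$-trap, with exit time $\tau$. Consider maximizing $\EE\sum_{j<\tau}\alpha^j$ for $\alpha=1-1/(32t)$. From some state the optimum is at least $\frac12\sum_{j\leq32t}\alpha^j\geq16(1-e^{-1})t>8t$. This is a discounted MDP, so a stationary deterministic policy on $A$ attains the optimum. Under that policy, $\EE\tau>8t$ from some state. If $\PP(\tau\leq t)>1/8$ held from every state of $A$, the Markov property would give $\EE\tau\leq8t$. Hence some state of $A$ has $\PP(\tau>t)\geq7/8$.

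Suppose that $A_0,\ldots,A_r$ are disjoint $32t$-traps, and let $x_i\in A_i$ be such states. By disjointness, the corresponding policies combine into one stationary deterministic policy $\pi$. Let $C$ be the convex combination of powers of $P^\pi$ in the hypothesis, and let $C'$ be its approximation of rank at most $r$. Define $E(i,j)=\sum_{s\in A_j}C(x_i,s)$, and define $E'$ from $C'$ in the same way. The matrix $E$ is substochastic with $E(i,i)\geq7/8$, so $\norm{E-I}_\infty\leq1/4$. Also $\norm{E'-E}_\infty\leq1/2$. Thus $\norm{E'-I}_\infty<1$, and $E'$ has rank $r+1$. This contradicts $\operatorname{rank}E'\leq\operatorname{rank}C'\leq r$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

The map $y\mapsto\nbo y-y$ is concave. It is nonnegative at $0$ and, by~\eqref{eq:test}, at $\phi$. Hence $\phi/2$ is a subsolution of $\nbo$. For $y=\frac12\phi+\frac\eta2w+\frac{1-\eta}2\cdot0$,
\[
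\nbo y-y\geq\tfrac12(\nbo\phi-\phi)+\tfrac\eta2(\nbo w-w)\geq0 .
\]
Both vectors are at least $-\e$. Being subsolutions, they are at most $y\opt\leq\e$. So they are probes.

Now let $\eta=1$. Concavity shows in the same way that $y'=(16w+\phi)/17$ is a subsolution. Put $u=(16w-\phi)/15$. If $a$ is greedy for $w$ at $s$, then~\eqref{eq:test} gives $16\Delta_w(s,a)\leq\Delta_\phi(s,a)$, that is, $\Delta_u(s,a)\leq0$. Thus $\nbo u\leq u$, and so $u\geq y\opt$. Since $y'=(15u+2\phi)/17$,
\[
y\opt-y'\leq\tfrac{2}{17}(y\opt-\phi)\leq\tfrac6{17}\e .
\]
Taking the maximum with the subsolution $0$ preserves both properties. \qed

\subsection{Proof of Lemma~\ref{lem:model}}

The right-hand side of~\eqref{eq:model} is a contraction. It maps $[0,H]^n$ into itself, because $0\leq\nbo0\leq y\opt\leq\e$. This proves the first claim. Put
\[
\rho=\frac{\theta}{1-(1-\theta)\gamma},\qquad\text{so that}\qquad 1-\rho\geq(1-\theta)(1-\gamma)\geq\frac1{2H}.
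\]

(i) For $z\in\R^R$, write $[\Phi z](s)=z_{i(s)}$. Let $W_\infty(z)$ be the fixed point of $u\mapsto(1-\theta)\nbo u+\theta\Phi z$, and let $W(z)$ be the result of $\nu=\lceil\theta^{-1}\ln(384H^3)\rceil$ iterations of this map from $0$. Both $W$ and $W_\infty$ are monotone and $\rho$-Lipschitz in the $\infty$-norm. On the cube $[0,H]^R$ they take values in $[0,H]^n$ and differ by at most $\alpha=1/(384H^2)$.

Let $F_i(z)=[W(z)](h_i)$. This is a minimum, over $\nu$-step policies, of affine functions of $z$, so it is concave. Its value costs $\nu$ sweeps. A supergradient costs $\nu$ more: its $i'$-th entry is $\theta\sum_{j<\nu}((1-\theta)\gamma)^j\,\PP(i(s_j)=i')$ under the minimizing policy started at $h_i$.

Let $\bar z\in[0,H]^R$ be the fixed point of $F$. The vector $z\opt=(w(h_i))_i$ satisfies $w=W_\infty(z\opt)$, so $\norm{\bar z-z\opt}_\infty\leq\alpha/(1-\rho)\leq2H\alpha$. Define
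\[
a(z)=\max\Big\{0,\ \max_i\big(z_i-F_i(z)\big)\Big\},\qquad g(z)=\sum_iz_i-4RH\,a(z).
\]
The function $g$ is concave. Let $\mu=\max_i(z_i-\bar z_i)^+$. Monotonicity gives $z\leq F(z)+a(z)\e\leq\bar z+(\rho\mu+a(z))\e$, so $\mu\leq2Ha(z)$. Therefore
\[
g(z)-g(\bar z)=2\sum_i(z_i-\bar z_i)^+-\norm{z-\bar z}_1-4RH\,a(z)\leq-\norm{z-\bar z}_1 .
\]

We use the following result (\cite{vaidya}; see also~\cite[Sec.~2.3]{bubeck}). A concave function on a cube in $\R^R$ can be maximized to within $\delta$ times its range using $O(R\log(R/\delta))$ evaluations of the function and a supergradient, with $O(R^4)$ further operations per evaluation. The range of $g$ on the cube is at most $5RH^2$. So $O(R\log(RH))$ evaluations give a point $\wh z$ of the cube with $\norm{\wh z-\bar z}_1\leq\alpha$. Then $\wh w=W(\wh z)$ is nonnegative, and $\norm{\wh w-w}_\infty\leq2\alpha+2H\alpha\leq1/(128H)$.

(ii) Condition on all hubs other than $h_i$. For $\zeta\in\R$, let $w_\zeta$ solve~\eqref{eq:model} with $[\Pi w](s)$ replaced by $\zeta$ at the states with $i(s)=i$. This vector does not depend on $h_i$. For $d=\norm{w_\zeta-w_{\zeta'}}_\infty$ we have
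\[
d\leq(1-\theta)\gamma d+\theta\max\{d,|\zeta-\zeta'|\},
\]
which forces $d\leq\rho|\zeta-\zeta'|$. For each state $s$, the function $\zeta\mapsto w_\zeta(s)-\zeta$ is therefore strictly decreasing and has a unique zero $\zeta_s$.

If $h_i=h$, then $w_{\zeta_h}$ solves~\eqref{eq:model}, so $w=w_{\zeta_h}$ and $w(h)=\zeta_h$. Hence $w(s)-w(h)=w_{\zeta_h}(s)-\zeta_h$ has the sign of $\zeta_s-\zeta_h$. The numbers $\zeta_s$ do not depend on $h$. At most $\beta|Q_i|$ choices of $h\in Q_i$ satisfy $|\{s\in Q_i:\zeta_s\geq\zeta_h\}|\leq\beta|Q_i|$, and the same holds for the opposite order. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

Let $u\geq-H\e$ be a subsolution of $\bo$. Since $u\leq v\opt\leq H\e$, its span is at most $2H$. If the diameter is finite, follow a policy that reaches $s'$ from $s$ at a time $\tau$ with $\EE\tau\leq\mathrm{diam}$. Iterating $u\leq\bo u$ and using $c\leq1$ gives
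\[
u(s)-u(s')\leq\EE\big[1-\gamma^\tau\big]\big(H-u(s')\big)\leq2\,\EE\tau .
\]
So $u$ has span at most $2D$. For a probe $y$, this applies to both $v$ and $v+by$. Hence $y$ has span at most $\min\{2,4D/b\}=\omega$.

Let a policy satisfy~\eqref{eq:sticky}. It stays in $A$ with probability at least $1/2$. We have $q\opt(s,a)-v\opt(s)=b\,\Delta_{y\opt}(s,a)$, and $y\opt$ is a nonnegative probe. By~\eqref{eq:tele}, the expected loss of the policy is at most $b(\omega/2+\omega)\leq6D$. So $A$ is a $t$-trap.

Set $z_0=-\infty$. As long as $\{y>z_{j-1}\}$ is sticky, let $z_j$ be the smallest entry of $y$ for which $\{z_{j-1}<y\leq z_j\}$ is sticky. Binary search finds it with $O(\log n)$ stickiness tests. These sets are disjoint traps, so at most $r$ numbers are produced. Let $Z$ consist of them, or let $Z=\{0\}$ if there are none. If an open interval $O$ misses $Z$, then $\{y\in O\}$ lies in some $\{z_{j-1}<y<z_j\}$ or in the final set $\{y>z_j\}$. None of these is sticky. \qed

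\subsection{Proof of Lemma~\ref{lem:class}}

We first quantify the slack created by a convex transformation.

\begin{Lem}\label{lem:breg}
Let $y$ be a probe. Let $f$ be convex and differentiable on $[-1,1]$, with $f(0)=0$ and $0\leq f'\leq1$. Put $B_f(x,x')=f(x')-f(x)-f'(x)(x'-x)$. Then $f(y)$ is a probe, and for any initial state, policy, and stopping time $\tau\leq t$,
\[
\EE\sum_{j<t}\gamma^j\Delta_{f(y)}(s_j,a_j)\geq\tfrac12\,\EE\,B_f\big(y(s_0),y(s_\tau)\big).
\]
\end{Lem}

\begin{proof}
Let $x_0=y(s_0)$, $\alpha=f'(x_0)$, and $\psi(x)=f(x)-\alpha x$. Then $x_0$ minimizes $\psi$, so $\psi(x_0)\leq\psi(0)=0$. Subtract $\alpha$ times~\eqref{eq:tele} for $y$ from~\eqref{eq:tele} for $f(y)$. Since $\Delta_y\geq0$, $\tilde c\geq0$, and $\alpha\in[0,1]$, we obtain
\[
\EE\sum_{j<\tau}\gamma^j\Delta_{f(y)}(s_j,a_j)\geq\EE\big[\gamma^\tau\psi(y(s_\tau))\big]-\psi(x_0)\geq\EE\big[\gamma^\tau B_f(x_0,y(s_\tau))\big].
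\]
Taking $\tau=1$ shows that $\Delta_{f(y)}\geq0$. As $|f(x)|\leq|x|$, the vector $f(y)$ is a probe. We may therefore extend the sum to $j<t$. Finally, $\gamma^\tau\geq1/2$.
\end{proof}

(i) By Lemma~\ref{lem:breg}, $\bar y$ is a probe. So $\nbo^j\bar y\geq\bar y\geq-\e$, and $\phi\geq-2\e$. Concavity gives $\nbo\phi\geq\frac1t\sum_{j<t}\nbo^{j+1}\bar y-\gamma\e$. Subtracting $\phi$ proves the second inequality.

(ii) The claims at level $J$ hold because probes have span at most $\omega\leq\lambda_J$. For the other levels, note that~\eqref{eq:tele} and the affinity of the slack give
\begin{equation}\label{eq:sigma}
\sigma(s)=\min_{\text{policies}}\ \sum_{i=1}^k\ \EE\Big[\sum_{j<t}\gamma^j\Delta_{f_i(y_i)}(s_j,a_j)\ \Big|\ s_0=s\Big].
\end{equation}
Fix $\ell<J$ and $s\in U_\ell$, and write $\lambda=\lambda_\ell$, so that $1/H\leq\lambda<\omega$. Follow a minimizing policy in~\eqref{eq:sigma}, and let $\sigma_i\geq0$ be the $i$-th summand. Since $f_1(y_1)=0$ and $\Delta_0=\tilde c$, the second term in~\eqref{eq:sticky} equals $\sigma_1/\omega$, which is less than $1/4$.

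Let $d_i=\dist(y_i(s),Z_i)$ and $\alpha_i=\max\{d_i,\lambda/2\}$. Let $p_i$ be the probability that $|y_i(s_j)-y_i(s)|\geq\alpha_i$ for some $j\leq t$. Within distance $\alpha_i$ of $y_i(s)$, we have $\dist(x,Z_i)+1/H\leq4\alpha_i$, and so $f_i''\geq1/(4\Lambda\alpha_i)$. Consequently, for $x'\in[-1,1]$,
\[
|x'-y_i(s)|\geq\alpha_i\quad\Longrightarrow\quad B_{f_i}\big(y_i(s),x'\big)\geq\frac{\alpha_i}{8\Lambda}\geq\frac{\lambda}{16\Lambda}.
\]
Apply Lemma~\ref{lem:breg} at the first such deviation, or at time $t$ if there is none. This gives $\sigma_i\geq p_i\lambda/(32\Lambda)$, and hence
\[
\sum_ip_i\leq32\Lambda\,\sigma(s)/\lambda<\tfrac14 .
\]
The set $A=\{s':|y_i(s')-y_i(s)|<\alpha_i\text{ for all }i\}$ is therefore sticky.

If $d_i\geq\lambda/2$ for some $i$, the open interval of radius $\alpha_i=d_i$ around $y_i(s)$ would miss $Z_i$, while its preimage contains $A$. This contradicts Lemma~\ref{lem:Z}. So $d_i<\lambda/2=\alpha_i$ for every $i$, and each of these intervals lies in a single block. Thus $A$ lies in one box, which contains $s$ and is sticky.

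Distinct boxes are disjoint, so Lemma~\ref{lem:Z} and Assumption~\ref{as} allow at most $r$ classes. Each block has length at most $2r\lambda$. Finally, $U_\ell\subseteq U_{\ell+1}$ and the blocks grow with $\ell$, so the classes are nested across levels.

(iii) Appending a probe adds a nonnegative summand to~\eqref{eq:sigma}, so each $U_\ell$ can only shrink. Each new box lies in the old box defined by the same blocks of the old probes. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

The class of level $J$ never changes. Fix $\ell<J$ and finitely many successive extensions. Form a forest whose nodes are the classes of level $\ell$ at each stage, with edges given by Lemma~\ref{lem:class}(iii).

Suppose that the boxes of two distinct nodes meet. Then the nodes belong to different stages, and the later box lies in the earlier one. Since $U_\ell$ only shrinks, the later node is a descendant of the earlier one. The boxes of the leaves are therefore pairwise disjoint. They are sticky, so there are at most $r$ leaves.

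It follows that at most $2r$ nodes have either no child or several children. Every node lies on one of at most $r$ paths from a root to a leaf. Along such a path, the class sizes are nonincreasing and lie between $1$ and $n$. So at most $\beta^{-1}\ln n$ steps of the path multiply the size by less than $1-\beta$. Summing over the paths and the $J$ levels proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Initially, $v=0$ is a subsolution and $v\opt\leq H\e$. By Lemmas~\ref{lem:cert} and~\ref{lem:class}(i), every vector appended to $Y$ is a probe. By the same lemmas, a completed phase leaves a subsolution $v\geq0$ with $v\opt-v\leq b\e$ for the halved $b$. The output after $\lceil\log_2(H/\epsilon)\rceil$ phases is therefore correct.

It remains to bound the cost of one phase. A \emph{round} is one pass through the repeat loop. Call it \emph{good} if the event of Lemma~\ref{lem:model}(ii) holds for every class, with $\beta=1/(4rJ+4)$. Conditionally on the past, a round is good with probability at least $1/2$.

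\begin{Lem}\label{lem:round}
If a round is good and its total extension of $Y$ is quiet, then the round ends the phase.
\end{Lem}

\begin{proof}
Let $w$ be the exact solution of~\eqref{eq:model}, and let $\delta=1/(128H)$. Since $\nbo w-w=\frac\theta{1-\theta}(w-\Pi w)$,
\begin{equation}\label{eq:res}
\big|\nbo\wh w-\wh w\big|\leq2\theta\,|w-\Pi w|+2\delta\e .
\end{equation}
The right-hand side is at most $H\e$, while $\nbo\phi-\phi\geq\e/H$. So the first test, at $2^{-p}\leq1/(16H^2)$, succeeds. Let $\eta$ be the last value for which probes were appended. It suffices to show that the test at $2\eta$ succeeds for the final list, since the inner loop can then have stopped only because $2\eta=1$. Below, ``old'' and ``new'' refer to the start and the end of the round.

Fix a state $s$, with old level $\ell$ and new level $\ell'\geq\ell$. Let $Q\subseteq Q'$ be its old classes of levels $\ell$ and $\ell'$, and let $h$ be the hub of $Q$. Thus $[\Pi w](s)=w(h)$. The child of $Q$ omits at most $\beta|Q|$ states of $Q$. Because the round is good, this child contains states $s^-$ and $s^+$ with
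\[
w(s^-)\leq w(h)\leq w(s^+).
\]
Each of $s,s^-,s^+$ lies in $Q'$ and in a new class of level $\ell'$. Since $Q'$ has only one child, all three lie in the same new class.

The last two probes differ by $\eta\wh w/2$, and each varies by at most $2r\lambda_{\ell'}$ on this class. Hence $\eta w$ varies on it by at most $8r\lambda_{\ell'}+2\delta\leq9r\lambda_{\ell'}$. It follows that
\[
\eta\,|w(s)-w(h)|\leq9r\lambda_{\ell'} .
\]
Either $\ell'=0$, or $s$ is outside the new set $U_{\ell'-1}$. In both cases, the new $\sigma$ satisfies $\lambda_{\ell'}\leq256\Lambda\,\sigma(s)+1/H$. By~\eqref{eq:res},
\[
32\,\eta\,\big|[\nbo\wh w-\wh w](s)\big|
\leq576\,\theta r\Big(256\Lambda\,\sigma(s)+\frac1H\Big)+64\delta
\leq\frac{\sigma(s)}{kt}+\frac1H .
\]
Here $k$ is the new length of $Y$. The last step uses $\theta\leq1/(2^{18}r\Lambda tk)$, which holds because a round appends at most $2p$ probes. By Lemma~\ref{lem:class}(i), the test at $2\eta$ succeeds.
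\end{proof}

By Lemmas~\ref{lem:few} and~\ref{lem:round}, a phase has at most $M+1$ good rounds. Its number of rounds $K$ is therefore stochastically dominated by a sum of $\lfloor M\rfloor+1$ independent geometric variables of mean $2$. Write $L=\log(nH)$. Then $M=O(r^2L^3)$, so $K$ is almost surely finite and $\EE K^2=O(r^4L^6)$.

In round $\kappa$, the list has $O(\kappa L)$ probes. Hence $1/\theta=O(r^2tL^2\kappa)$, and there are $O(rL)$ classes. By Lemma~\ref{lem:model}(i), computing $\wh w$ costs $O(r^3tL^5\kappa)$ sweeps and $O(r^5L^6)$ further operations. Each of the $O(L)$ new probes costs $O(rtL)$ sweeps, for its set $Z_i$ and the update of~\eqref{eq:phi}. Sorting the states into classes costs $O(\kappa L^3)$ sweeps. Summing over $\kappa\leq K$, the expected cost of a phase is
\[
O\big(r^3tL^5\,\EE K^2+r^5L^6\,\EE K\big)=O(r^7tL^{11})
\]
sweeps. Multiplying by the number of phases completes the proof. \qed

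\subsection{Proof of Corollary~\ref{cor:main}}

Under the hypothesis of Lemma~\ref{lem:rank}, take $D=H$ and replace $t$ by $32t$, so that Assumption~\ref{as} holds. Compute a subsolution $v$ with $v\opt-v\leq(\epsilon/H)\e$, using Theorem~\ref{thm:main} if $t\leq H/2$ and VI started at $0$ otherwise. Let $\pi$ be greedy for $v$. Since $v\leq\bo v\leq v\opt$,
\[
v^\pi-v\opt\leq v^\pi-v=(I-\gamma P^\pi)^{-1}(\bo v-v)\leq\epsilon\e .
\]
This proves the claim. \qed

\end{document}
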